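# The Value of a Sampling Budget among Many Comparable Normal Alternatives, and When the Information Gradient Attains It

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We solve Bayesian ranking and selection to first order as the number $J$ of alternatives grows. The priors are independent, normal and comparable, in a sense that includes bounded prior means with a common prior variance. The sampling variances are known. They are either equal, of any size, or unequal and all much larger than $\log J$ times the largest prior variance. For every budget, the optimal probability of correct selection is $W+o(1)$, where $W$ solves a one-dimensional concave program. Under high noise, $W$ is given by a water-filling formula. If $W\to w$, the least expected entropy of the best alternative is $(1-w+o(1))\log J$. For $w>0$, the least expected opportunity cost is $(\log(1/w)+o(1))/\sqrt{2\log J}$ times the largest prior standard deviation. Under these assumptions, the exact Information Gradient (IG) policy of Delshad and Khademi attains all three optima at once, although it looks only one step ahead and does not know the budget. An example shows that the condition on the sampling variances cannot be dropped.

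**KEYWORDS**

Ranking and Selection; Information Gradient; Bayes Optimality; Optimal Search; Water-Filling.

## 1. Introduction

### 1.1. Ranking and Selection

In Bayesian ranking and selection (R&S), a decision maker (DM) spends $N$ noisy samples on $J$ alternatives and then names one as the best. The optimal policy solves a dynamic program whose state has dimension proportional to $J$. Solutions are known only in special cases, such as two alternatives (Frazier et al. 2008).

Much of the theory therefore fixes $J$ and lets $N$ grow, so that errors become rare (Glynn and Juneja 2004, Russo 2016, Komiyama et al. 2021). Work on large-scale R&S lets $J$ grow and finds procedures whose required budget has the optimal order in $J$ (Hong et al. 2022, Li et al. 2025). Guha and Munagala (2007) approximate the optimal expected reward within a constant factor. These results do not determine the Bayes-optimal probability of correct selection when alternatives are numerous and errors are common.

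### 1.2. Motivation behind a Many-Alternative Analysis

Delshad and Khademi (2020) proposed minimizing the Shannon entropy of the best alternative. They approximated the resulting dynamic program by a one-step look-ahead policy, the Information Gradient (IG), and proved that it is consistent. Their experiments suggest that it performs well under small budgets and high noise. Consistency does not explain this, since equal allocation is also consistent.

Three questions remain. What is the value of the dynamic program? How much does IG lose by being myopic? Does reducing entropy also optimize the probability of correct selection (PCS) and the expected opportunity cost (EOC)?

We answer them as $J\to\infty$, for comparable independent normal priors and known sampling variances that are either equal or all large. In this setting our contributions are the following. (1) We determine the optimal expected entropy and PCS to first order at every budget, and the optimal EOC on its natural scale. (2) We prove that IG attains all three with the same budget as the optimal policies. (3) With identical priors and a common high noise level, we show that static allocations need a budget larger by a factor of order at least $(\log J)^2$. (4) We show that IG can be suboptimal when the sampling variances are unequal and not large. To our knowledge, (1) and (2) are new even for identical priors.

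### 1.3. Background on Entropy and Optimal Search

Greedy information maximization is asymptotically optimal for estimating a continuous parameter (Paninski 2005, Kujala 2016) and exactly optimal for noisy twenty questions (Jedynak et al. 2012). It is near-optimal when the observations are independent given the target (Chen et al. 2015). That independence fails in R&S, and without it greedy rules can be arbitrarily poor (see Chen et al. 2017).

Our results are closest to the theory of search. The water-filling formula is Koopman's (1957) allocation for exponential detection. Searching in order of probability times detection rate is Blackwell's rule (Matula 1964). Sampling the most likely location has been studied when each location has one of two *known* distributions (Posner and Rumsey 1966, Zigangirov 1966, Chandrasekaran and Karp 2014). We also use the Lagrangian relaxation of a budget constraint, as in Whittle (1988).

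In R&S the means are continuous and unknown, being best is defined by comparison with all other alternatives, and the IG index depends on the whole posterior. Our work is to show that both the R&S problem and the IG policy nevertheless reduce to search.

**Paper organization.** Section 2 gives the model and assumptions. Section 3 states the main results. Section 4 treats static allocations and unequal variances, and Section 5 concludes. All proofs are in the Supplementary Material, which follows the references.

## 2. Problem Formulation

The unknown means $\theta_j\sim\mathcal N(\mu_j^0,s_j^2)$, $j=1,\dots,J$, are independent, with $s_j>0$. A sample from $j$ has law $\mathcal N(\theta_j,\sigma_j^2)$ with known $\sigma_j>0$. We choose units so that $\max_j s_j=1$. Let $J^*=\arg\max_j\theta_j$.

Write $\mathbb P^n$ and $\mathbb E^n$ for conditioning on the history $\mathcal F^n$ after $n$ samples. The posterior mean and variance of $\theta_j$ are $\mu_j^n$ and $v_j^n$. Put $p_j^n=\mathbb P^n(J^*=j)$ and $H^n=-\sum_jp_j^n\log p_j^n$.

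After $N$ samples the DM selects $\hat J$ and incurs the opportunity cost $\mathrm{OC}=\theta_{J^*}-\theta_{\hat J}$. Then $\mathrm{PCS}=\mathbb P(\mathrm{OC}=0)$ and $\mathrm{EOC}=\mathbb E\,\mathrm{OC}$, both averaged over the prior. The dynamic program of Delshad and Khademi (2020) minimizes $\mathbb EH^N$.

Let $g_j^n$ be the mutual information under $\mathbb P^n$ between $J^*$ and a new sample from $j$. **IG samples a maximizer of $g_j^n$ and finally selects the largest posterior mean.** Ties may be broken arbitrarily. We study this exact policy, not its Monte Carlo or bound-based approximations.

All parameters may depend on $J$, and all limits are as $J\to\infty$. Define the threshold $u$ by $\sum_j\mathbb P(\theta_j>u)=1$, and set
$$z=\sqrt{2\log J},\qquad \pi_j=\mathbb P(\theta_j>u),\qquad d_j=\frac{\log J}{1+\sigma_j^2}.$$

**Assumption 1 (comparable priors).** For some $\varepsilon=o(1/\log\log J)$, we have $\max_j|\mu_j^0|\le\varepsilon z$ and $u\ge(1-\varepsilon)z$.

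This holds, for example, if the prior means are bounded and a fixed positive fraction of the alternatives have $s_j=1$. It allows the $\pi_j$ to differ by unbounded factors.

**Assumption 2 (noise).** One of the following holds.

- **(A)** $\max_jd_j\to0$. The $\sigma_j$ are otherwise arbitrary.
- **(B)** The $\sigma_j$ are equal and $d_j\to d_\infty\in(0,\infty)$.
- **(C)** The $\sigma_j$ are equal and $d_j\to\infty$. This includes any fixed common variance.

Every sequence of problems with equal sampling variances has a subsequence in one of these regimes.

## 3. Asymptotic Solution and IG Analysis

### 3.1. The Value of a Budget

Give each sample a price $\lambda>0$, and consider one alternative that exceeds $u$ with probability $q$. The following function represents the least sum of its sampling cost and the probability that it exceeds $u$ but is overlooked:
$$
\psi_j(q;\lambda)=\begin{cases}\min_{x\ge0}\{qe^{-d_jx}+\lambda x\}&\text{in (A)},\\ \inf_T\mathbb E\{qe^{X_T}+\lambda T\}&\text{in (B)},\\ \min\{q,\lambda\}&\text{in (C)}.\end{cases}
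$$
Here $X$ is a random walk from $0$ with $\mathcal N(-d_\infty,2d_\infty)$ increments, and $T\ge0$ ranges over its integrable stopping times. Define
$$F(\lambda)=\sum_j\psi_j(\pi_j;\lambda),\qquad 1-W(N)=\sup_{\lambda>0}\{F(\lambda)-\lambda N\}.\tag{1}$$
In (A), this is the water-filling formula
$$1-W(N)=\sum_j\min\Big\{\pi_j,\frac\lambda{d_j}\Big\},\qquad\text{where}\quad N=\sum_j\frac1{d_j}\log_+\frac{\pi_jd_j}\lambda.\tag{2}$$
In (C), $W(N)$ is the sum of the $\min\{N,J\}$ largest $\pi_j$.

**Theorem 3.1.** *Under Assumptions 1 and 2, let the budgets $N=N_J$ satisfy $W(N)\to w\in[0,1]$. For all adaptive sampling policies, all selection rules and every $r\ge0$,*
$$\limsup\mathbb P(z\,\mathrm{OC}\le r)\le\frac{w}{w+(1-w)e^{-r}},$$
$$\liminf z\,\mathrm{EOC}\ge\log\frac1w,\qquad\liminf\frac{\mathbb EH^N}{\log J}\ge1-w.$$

The case $r=0$ bounds PCS. The case $r>0$ bounds the probability of good selection.

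### 3.2. Optimality of the Information Gradient

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, IG attains every bound in that theorem as a limit. In particular,*
$$\mathrm{PCS}\to w,\qquad z\,\mathrm{EOC}\to\log\frac1w,\qquad\frac{\mathbb EH^N}{\log J}\to1-w.$$

Below, a star denotes the optimum over all policies that know $N$. The optimal policy may differ between criteria.

**Corollary 3.3.** *Let Assumption 1 hold. Suppose that (A) holds, or that the sampling variances are equal and depend on $J$ in any way. Then*
$$\sup_N\{\mathrm{PCS}^*-\mathrm{PCS}^{IG}\}\to0,\qquad\sup_N\frac{\mathbb E^{IG}H^N-(\mathbb EH^N)^*}{\log J}\to0.$$
*Moreover, $\mathrm{EOC}^{IG}/\mathrm{EOC}^*\to1$ along any budgets for which $\mathrm{PCS}^*$ stays bounded away from $0$ and $1$.*

**Corollary 3.4.** *Let all priors be $\mathcal N(0,1)$ and all sampling variances be $\sigma^2$. Uniformly in $N$, both $\mathrm{PCS}^*$ and $\mathrm{PCS}^{IG}$ equal*
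$$1-\exp\Big(-\frac{N\log J}{J\sigma^2}\Big)+o(1)\quad\text{if }\frac{\sigma^2}{\log J}\to\infty,\qquad\min\Big\{1,\frac NJ\Big\}+o(1)\quad\text{if }\frac{\sigma^2}{\log J}\to0.$$

Thus, under high noise, about $(\sigma^2/\log J)\log(1/\alpha)$ samples per alternative are necessary and sufficient for a fixed error probability $\alpha$. The required number per alternative decreases as $J$ grows.

### 3.3. Outline of the Argument

Let $q_j^n=\mathbb P^n(\theta_j>u)$, which depends only on the data from $j$. For lightly sampled alternatives, two information inequalities match and give $g_j^n\sim c_nd_jq_j^n$, with a factor $c_n$ common to all of them. On these alternatives IG is therefore a search rule.

The sum $\sum_j\psi_j(q_j^n;\lambda)$ over these alternatives serves as an approximate value function. No policy reduces it faster than $\lambda$ per sample, and the search rule reduces it at that rate.

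It remains to control the promising alternatives that the search finds. We show that IG spends a negligible number of samples on them, yet enough to recognize the best one.

## 4. Comparison and Sensitivity Analysis

### 4.1. Comparison with Static Allocations

**Proposition 4.1.** *With $\mathcal N(0,1)$ priors and a common sampling variance $\sigma^2$, every non-adaptive allocation of $N=o(J\sigma^2\log J)$ samples has $\mathrm{PCS}\to0$.*

When $\sigma^2\gg\log J$, IG reaches any fixed PCS below one with $O(J\sigma^2/\log J)$ samples. Adaptivity then saves a factor of order at least $(\log J)^2$.

### 4.2. Sensitivity to Unequal Sampling Variances

**Proposition 4.2.** *Let $J$ be even, $N=J/2$ and $s_j=1$. Give half of the alternatives $\mu_j^0=(\log2)/z$ and $\sigma_j^2=9$, and the rest $\mu_j^0=0$ and $\sigma_j^2=1$. Then Assumption 1 holds, but $\limsup\mathrm{PCS}^{IG}\le1/3$ and $\liminf\mathrm{PCS}^*\ge2/3$.*

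Here one sample suffices to screen an alternative of either type. IG nevertheless prefers the more precise sample to the more promising alternative.

## 5. Conclusion

For many comparable independent normal alternatives, with equal or uniformly high known noise, one curve $W$ determines the optimal entropy, PCS and EOC. IG attains all three without tuning or knowledge of the budget. In this setting the premise of Delshad and Khademi (2020) holds exactly in the limit: reducing uncertainty about the best alternative yields optimal selections.

We give no convergence rates. Extreme-value limits are approached slowly, so the formulas need not be accurate for small $J$. Correlated beliefs and unknown sampling variances are not covered.

## Supplementary Material

### S.1. Conventions and Tail Estimates

Increase $\varepsilon$ so that $\varepsilon\ge z^{-1/2}$. Choose $\ell$ with $\log z=o(\ell)$ and $\varepsilon\ell\to0$. Then $\ell^2=o(z)$, and for each fixed $k$ we have $z^k\ll e^\ell$ and $e^{k\ell}\ll J^\varepsilon$.

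An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $o(z^{-k})$ for every $k$. Throughout, $J$ is large, $C$ denotes constants, and $o(1)$ terms are deterministic and uniform over alternatives and epochs.

Generate the samples of each alternative in advance. A superscript $(k)$ refers to an alternative's posterior after its first $k$ samples, and these posterior sequences are independent across alternatives. Let $n_j$ be the current number of samples of $j$. Any randomization used at epoch $n$ is included in $\mathcal F^n$.

Put $x_y=u+y/z$, $G_j^n(x)=\mathbb P^n(\theta_j>x)$ and $q_j^n=G_j^n(u)$. Let $M$, $M_{-j}$ and $M_S$ be the maxima of $\theta_i$ over all $i$, over $i\ne j$ and over $i\in S$. Write $Y=z(M-u)$, and define $Y_{-j}$ and $Y_S$ likewise.

Since $J\Phi(-z)<1$, Assumption 1 gives $|u-z|\le\varepsilon z$. Call $\mathcal N(m,v)$ *regular* if $|m|\le2\varepsilon z$ and $1-11\varepsilon\le v\le1$. Its hazard rate on $[x_{-3\ell},x_{3\ell}]$ is $z(1+O(\varepsilon))$, so its tail $G$ satisfies
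$$G(x_y)=(1+o(1))e^{-y}G(u)\quad(|y|\le3\ell),\qquad G(u)=J^{-1+o(1)}.\tag{S1}$$

Call $j$ *eligible* if $s_j\ge1-5\varepsilon$. Eligible priors are regular. Every other alternative has
$$G_j^0(x_{-\ell})\le\Phi(-(1+2\varepsilon)z)\le J^{-1-4\varepsilon},$$
so w.o.p. none of them exceeds $x_{-\ell}$. Consequently, for $|y|\le\ell$,
$$\sum_jG_j^0(x_y)=(1+o(1))e^{-y},\qquad\mathbb P(Y\le y)=\exp\{-(1+o(1))e^{-y}\}.\tag{S2}$$
In particular, the points $z(\theta_j-u)$ converge to a Poisson process with intensity $e^{-y}dy$. The gap between its two largest points is standard exponential.

Call $j$ *light* if it is eligible and $n_jd_j\le\ell^2$. Let $L$ be the current set of light alternatives, $S$ its complement, and
$$\rho^n=\sum_{j\in L}q_j^n.$$
An epoch is *good* if all light posteriors are regular, $\mathbb P^n(Y\le-\ell)\le J^{-10}$ and $\mathbb P^n(Y>\ell)\le1/2$.

Under any policy, all epochs are good w.o.p. The last two conditions follow from (S2) and the maximal inequality for nonnegative martingales. For the first, taking $k\le\ell^2/d_j$ samples reduces the variance by at most $k/\sigma_j^2\le3\ell^2/z^2$. During these samples the posterior mean moves by more than $\varepsilon z$ with probability at most $2\exp(-\varepsilon^2z^4/(6\ell^2))\le J^{-10}$. Martingale arguments that need goodness are stopped at the first epoch that is not good.

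At a good epoch, (S1) and posterior independence give, for $|y|\le\ell$,
$$\mathbb P^n(Y_L\le y)=e^{-(1+o(1))\rho^ne^{-y}},\qquad\mathbb P^n(Y\le y)=\mathbb P^n(Y_L\le y)\,\mathbb P^n(Y_S\le y).\tag{S3}$$

**Lemma S1.** *Let $j$ have a regular law with tail $G$, and let $G'$ be its tail after $k$ more samples. Put $e_{jk}=\exp(-\min\{kd_j,\log J\}/50)$. With probability at least $1-e_{jk}$, we have $G'(x)\le e_{jk}G(x)$ for all $x\ge x_{-\ell}$.*

*Proof.* Let $a=kv/(\sigma_j^2+kv)$. Then $az^2\ge(1-o(1))\min\{kd_j,\log J\}$. The score $\zeta=(x-m)/\sqrt v$ becomes
$$\zeta'=\frac{\zeta-\sqrt a\,\xi}{\sqrt{1-a}},\qquad\xi\sim\mathcal N(0,1).\tag{S4}$$
Let $\zeta_0\sim z$ be the score of $x_{-\ell}$. Outside an event of probability at most $e^{-a\zeta_0^2/32}$, we have $\sqrt a\,\xi\le a\zeta_0/4$. Then $\zeta'\ge\zeta(1-a/4)(1+a/2)\ge\zeta(1+a/8)$ for all $\zeta\ge\zeta_0$. Hence $\Phi(-\zeta')/\Phi(-\zeta)\le e^{-a\zeta^2/8}$. ∎

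### S.2. The IG Index

Define
$$c_n=\mathbb E^n[e^{-Y};\,-\ell<Y\le3\ell],\qquad r_j^n=\sup_{x\ge x_{-\ell}}\frac{G_j^n(x)}{G_j^0(x)}.$$
At a good epoch, $e^{-\ell}/3\le c_n\le e^\ell$.

**Lemma S2.** *Under Assumption 1 alone, the following hold at every good epoch.*

*(a) If $j$ is light, then $p_j^n=(1+o(1))c_nq_j^n$ and $g_j^n=(1+o(1))c_nd_jq_j^n$.*

*(b) If $j$ is eligible, $J^{-2}\le t\le\pi_j$ and $\pi_jr_j^n\le t/10$, then $g_j^n\le c_nd_jt$.*

*Proof.* Let $B_j=\mathbf 1\{J^*=j\}$, let $y_j$ be a new sample, and let $h$ be the binary entropy. We drop the index $n$. At any epoch,
$$\frac{\mathrm{Cov}(\theta_j,B_j)^2}{2(1+\sigma_j^2)p_j}\ \le\ g_j\ \le\ I(B_j;y_j\mid\theta_{-j})\ \le\ \frac{h(p_j)}{1+\sigma_j^2}.\tag{S5}$$

For the first inequality, $y_j$ is normal and the normal law maximizes entropy at a given variance. Thus
$$g_j\ge I(B_j;y_j)\ge\frac12\log\frac{\mathrm{Var}\,y_j}{\mathbb E\,\mathrm{Var}(y_j\mid B_j)}\ge\frac{\mathrm{Var}\,\mathbb E(\theta_j\mid B_j)}{2(v_j+\sigma_j^2)},$$
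and the numerator on the right is $\mathrm{Cov}(\theta_j,B_j)^2/(p_j(1-p_j))$.

The second inequality holds because $\theta_{-j}$ is independent of $y_j$, and $(\theta_{-j},B_j)$ determines $J^*$.

For the third, we use the following fact: an Ornstein–Uhlenbeck transition with correlation $\varrho$ contracts relative entropy to the standard normal law by the factor $\varrho^2$ (Bakry et al. 2014, Chapter 5). Apply it to the standardized laws of $\theta_j$ given $B_j$ and $\theta_{-j}$, with $\varrho^2=v_j/(v_j+\sigma_j^2)\le1/(1+\sigma_j^2)$. This gives $I(B_j;y_j\mid\theta_{-j})\le\varrho^2H(B_j\mid\theta_{-j})\le\varrho^2h(p_j)$.

In both (a) and (b), $G_j(x_{-\ell})\le J^{-1/2}$. Goodness then gives $\mathbb P(M\ne M_{-j})\le2J^{-1/2}$ and $\mathbb P(Y_{-j}\le-\ell)\le2J^{-10}$. For any regular tail $G$, (S1) yields
$$\mathbb E[G(M_{-j});\,Y_{-j}>-\ell]=G(u)\{(1+o(1))c_n+O(e^\ell J^{-1/2}+e^{-3\ell})\}=(1+o(1))c_nG(u).$$

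For (a), take $G=G_j$ and use $p_j=\mathbb EG_j(M_{-j})$. This gives $p_j\sim c_nq_j=J^{-1+o(1)}$, so $h(p_j)\sim p_j\log J$. The event $\{J^*=j,\theta_j\le x_{-\ell}\}$ has probability at most $J^{-10}$. By Cauchy–Schwarz,
$$\mathrm{Cov}(\theta_j,B_j)\ge(x_{-\ell}-\mu_j)p_j-O(zJ^{-5})=(1-o(1))zp_j.$$
Hence (S5) gives $g_j\sim d_jp_j$.

For (b), taking $G=G_j^0$ gives $p_j\le c_nt/8$. Since $t\ge J^{-2}$, we have $h(c_nt/8)\le c_nt\log J$. Apply (S5). ∎

### S.3. An Approximate Value Function

Each $\psi_j$ is nondecreasing and concave in each argument, and $\psi_j(q;\lambda)\le q$. Equality holds exactly for $q\le t_j$, where the threshold $t_j=t_j(\lambda)$ is proportional to $\lambda$. Moreover,
$$q\,\partial_q\psi_j\le Ct_j,\qquad t_j\min\{d_j,1\}\asymp\lambda,\qquad\gamma(\lambda):=t_jd_j\ \text{ does not depend on }j.\tag{S6}$$

These facts are immediate in (A), where $t_j=\lambda/d_j$, and in (C), where $t_j=\lambda$. In (B), $\psi_j$ is an infimum of linear functions of $(q,\lambda)$, is at least $\min\{q,\lambda\}$, and satisfies the Bellman equation
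$$\psi_j(q)=\min\{q,\ \lambda+\mathbb E\psi_j(qe^{X_1})\}.\tag{S7}$$
Running $X$ until it falls below $-\log2$ gives $\psi_j(q)\le\psi_j(q/2)+C\lambda$. Hence $t_j\asymp\lambda$, and concavity gives the derivative bound.

It follows that $F(\lambda)=1$ for $\lambda\ge\lambda_0:=C\max_j\pi_j=J^{-1+o(1)}$. The function $W$ is concave and nondecreasing, with $W(0)=0$ and increments at most $\lambda_0$.

Choose $\beta\to0$ and put $K=\beta^{-1/2}$. Let $\beta$ decrease so slowly that:

- the relative errors in Lemma S2(a) are $o(\beta)$, and $K\le\ell$;
- in (A), $\max_jd_j=o(\beta^3)$;
- in (C), $Ke^{-d_j/50}\to0$.

**Lemma S3.** *Let $\lambda\le J^{-1/2}$. Suppose that a sample from a regular alternative $j$ changes $q$ to $q'$, and put $D=\psi_j(q';\lambda)-\psi_j(q;\lambda)$. Then*
$$-(1+o(1))\lambda\le\mathbb ED\le0,\qquad\mathbb ED^2\le C\lambda J^{-1/2}.$$
*If $(1+\beta)t_j\le q\le Kt_j$, then also $\mathbb ED\le-(1-o(1))\lambda$.*

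*Proof.* Concavity and $\mathbb Eq'=q$ give $\mathbb ED\le0$. In (C), $|D|\le\lambda$. Under the extra condition, $\psi_j(q)=\lambda$, while Lemma S1 gives $\mathbb E\psi_j(q')\le(K+1)e^{-d_j/50}\lambda=o(\lambda)$.

In (A) and (B), use (S4) with $k=1$, so that $a\sim2d_j/z^2$. The function $-\log\Phi(-\zeta)$ has derivative $\zeta+O(1/\zeta)$ for large $\zeta$, and second derivative in $[0,1]$ everywhere. Taylor's formula gives
$$\Delta:=\log(q'/q)=-d'+\sqrt{2d''}\,\xi-R,$$
where $d',d''\sim d_j$ do not depend on $\xi$, and $0\le R\le o(d_j)(1+\xi^2)$. Therefore $\mathbb E\Delta\sim-d_j$, $\mathbb E\Delta^4=O(d_j^2)$ and $\mathbb E(e^\Delta-1)^2=O(d_j)$. Since $|D|\le\min\{q|e^\Delta-1|,Ct_j|\Delta|\}$, we get $\mathbb ED^2\le Cqt_jd_j\le C\lambda J^{-1/2}$.

In (B), we can couple $\Delta$ and $X_1$ so that $\mathbb E|\Delta-X_1|\to0$. The remaining claims follow from (S6) and (S7).

In (A), $\psi_j$ is convex as a function of $\log q$, with slope $\min\{q,t_j\}$. Jensen's inequality gives the lower bound on $\mathbb ED$. If $q\ge(1+\beta)t_j$, then
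$$\mathbb ED\le t_j\mathbb E\Delta+t_j\mathbb E[|\Delta|;\,|\Delta|>\beta/2]\le-(1-o(1))\lambda+C\lambda d_j/\beta^3.\qquad∎$$

Define $\Psi_\lambda^n=\sum_{j\in L}\psi_j(q_j^n;\lambda)$, so that $\Psi^n_\lambda\le\rho^n$.

**Lemma S4.** *Let $\lambda\le J^{-1/2}$ and $\lambda N\le3$. Under any policy, w.o.p.,*
$$\Psi_\lambda^n\ge F(\lambda)-\lambda n-o(1)\qquad\text{for all }n\le N.$$

*Proof.* Ineligible alternatives contribute $o(1)$ to $F$. In (C), each sample changes the sum by at most $\lambda$, which proves the claim.

In any regime, freeze $q_j$ at the first epoch when $j$ is no longer light. Let $\tilde\Psi^n$ be the sum of $\psi_j$ over all eligible $j$, using these frozen values. By Lemma S3 its martingale part has variance $O(J^{-1/2})$ at time $N$. Doob's inequality makes that part uniformly $o(1)$ w.o.p. Hence $\tilde\Psi^n\ge F(\lambda)-\lambda n-o(1)$.

It remains to remove the frozen terms in (A) and (B). Each frozen alternative has used more than $\ell^2/d_j$ samples, so their $t_j$ sum to at most $C\lambda N/\ell^2$. The sum of all stopped $q_j$ is a nonnegative martingale of mean at most one, and stays below $e^\ell$ w.o.p. By (S6),
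$$\psi_j(q)\le Ct_j(1+\log_+(q/t_j))\le C(3\ell t_j+e^{-2\ell}q).$$
The frozen terms therefore total $O(1/\ell+e^{-\ell})$. ∎

Choose $\lambda\le\lambda_0$ within $o(1)$ of the supremum in (1). Then $\lambda N\le2$, and under any policy, w.o.p.,
$$\rho^n\ge1-w-o(1)\qquad\text{for all }n\le N.\tag{S8}$$

### S.4. Proof of Theorem 3.1

The case $w=1$ is trivial, so let $w<1$. Take $L$ and $S$ at epoch $N$. Taking expectations in (S3) and using (S2) and (S8), we obtain for each fixed $y$
$$e^{-e^{-y}}\le e^{-(1-w)e^{-y}}\,\mathbb P(Y_S\le y)+o(1).$$
Thus $\liminf\mathbb P(Y_S\le y)\ge e^{-we^{-y}}$. Conditional independence and this stochastic bound give
$$\mathbb P(Y_L\le Y_S+r)\le\mathbb E\exp\{-(1-w)e^{-Y_S-r}\}+o(1)\le\frac w{w+(1-w)e^{-r}}+o(1).\tag{S9}$$

At a good epoch, a light alternative exceeds $x_{-\ell}$ with conditional probability $o(1)$. Since $Y$ is tight, $\mathbb P(\hat J\in L,\ z\,\mathrm{OC}\le r)\to0$. If $\hat J\in S$, then $z\,\mathrm{OC}\le r$ implies $Y_L\le Y_S+r$. This proves the first bound.

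The second bound follows from Fatou's lemma and
$$\int_0^\infty\frac{1-w}{1-w+we^r}\,dr=\log\frac1w.\tag{S10}$$

Finally, $\mathbb EH^N=\mathbb E\log(1/p^N_{J^*})$. Light alternatives have $p_j^N=J^{-1+o(1)}$ by Lemma S2, and $\mathbb P(J^*\in L)\ge1-w-o(1)$ by (S9). This proves the third bound. ∎

### S.5. How IG Spends Its Samples

From now on the policy is IG. Define
$$\tau(\lambda)=\min\{n:\ \max_jg_j^n\le(1+2\beta)c_n\gamma(\lambda)\}.$$
While all epochs are good, Lemma S2(a) has two consequences:

- A light alternative sampled before $\tau$ has $q_j\ge(1+\beta)t_j$. In particular, every eligible alternative sampled before $\tau$ has $\pi_j\ge t_j$.
- At $\tau$, every light alternative has $q_j\le(1+3\beta)t_j$.

A *screening step* for $\lambda$ is a step that samples a light alternative with $q_j\le Kt_j$.

**Lemma S5.** *Let $\lambda\le J^{-1/2}$ and $\lambda N\le3$. W.o.p., all but $o(1/\lambda)$ of the steps before $\tau(\lambda)\wedge N$ are screening steps, and*
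$$\Psi_\lambda^n\le F(\lambda)-\lambda n+o(1)\qquad\text{for all }n\le\tau(\lambda)\wedge N.$$

*Proof.* Put $k_j=\lceil\sigma_j^2e^{40\ell}\rceil$ for eligible $j$, and $k_j=0$ otherwise. Call a step on $j$ *late* if $n_j\ge k_j$, and *early* otherwise.

*Late steps.* Let $h_j^{(k)}=h(G_j^{(k)}(M_{-j}))$. By the middle inequality of (S5), $g_j^n$ is at most the conditional expected decrease of $h_j$ when $j$ is sampled. Telescoping shows that the expected sum of the chosen indices over all late steps is at most $\sum_j\mathbb Eh_j^{(k_j)}$.

An ineligible alternative contributes at most $h(p_j^0)\le h(2J^{-1-4\varepsilon})$. For an eligible one, the posterior standard deviation after $k_j$ samples is at most $e^{-20\ell}$. Put $\omega=e^{-10\ell}$. If $|\mu_j^{(k_j)}-M_{-j}|>\omega/2$, then $h_j^{(k_j)}\le J^{-10}$. Otherwise, $|\theta_j-M_{-j}|\le\omega$ has conditional probability at least $1/2$. Hence
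$$\mathbb Eh_j^{(k_j)}\le2\,\mathbb P(|\theta_j-M_{-j}|\le\omega)+J^{-10}\le C\omega ze^{2\ell}\pi_j+CJ^{-10}.$$
The last step uses $\mathbb P(Y_{-j}\le-\ell)\le2J^{-10}$ and the bound $2ze^{2\ell}\pi_j$ on the prior density above $x_{-2\ell}$.

The total is at most $e^{-7\ell}$. Each good step before $\tau$ has index at least $c_n\gamma\ge e^{-\ell}\lambda/C$. By Markov's inequality, w.o.p. at most $e^{-\ell}/\lambda$ of these steps are late.

*Early steps.* We have $k_j\min\{d_j,1\}\le e^{41\ell}$, so $\lambda k_j\le Ce^{41\ell}t_j$. Alternatives with $t_j<J^{-2}$ therefore take $o(1/\lambda)$ early steps in total.

It remains to consider eligible $j$ with $J^{-2}\le t_j\le\pi_j$. By Lemma S2(b), the number of early non-screening steps on $j$ before $\tau$ is at most
$$Z_j=\sum_{k<k_j,\ kd_j\le\ell^2}\mathbf 1\{q_j^{(k)}>Kt_j\}+\sum_{k<k_j,\ kd_j>\ell^2}\mathbf 1\{\pi_jr_j^{(k)}>t_j/10\}.$$
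Lemma S1 gives
$$\mathbb P(\pi_jr_j^{(k)}>t_j/10)\le e_{jk}+\mathbf 1\{\pi_je_{jk}>t_j/10\}\le11e_{jk}\pi_j/t_j.$$
This also bounds $\mathbb P(q_j^{(k)}>Kt_j)$, which is at most $\pi_j/(Kt_j)$ by Markov's inequality. Using the geometric mean of the two bounds in the first sum, we obtain
$$\mathbb EZ_j\le\frac{C\pi_j}{t_j\min\{d_j,1\}}\Big(K^{-1/2}+e^{-\ell^2/50}+e^{41\ell}J^{-1/50}\Big)=o(\pi_j/\lambda).$$
The $Z_j$ are independent, and $\lambda Z_j\le Ce^{41\ell}\pi_j\le J^{-1/2}$. Chebyshev's inequality gives $\lambda\sum_jZ_j=o(1)$ w.o.p. This proves the first claim.

For the second claim, use $\tilde\Psi^n\ge\Psi^n_\lambda$ from the proof of Lemma S4. By Lemma S3, its drift is never positive, and is at most $-(1-o(1))\lambda$ at screening steps before $\tau$. Its martingale part is uniformly $o(1)$ w.o.p. ∎

### S.6. IG Completes the Search within the Budget

Let $0<w<1$, and fix $0<\delta<w/10$.

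**Lemma S6.** *There are a price $\lambda_-$ and a stopping time $\nu\le N$ such that, w.o.p.,*
$$\nu\le\tau(\lambda_-),\qquad\max_jg_j^\nu\le e^{2\ell}\gamma(\lambda_-),\qquad\frac{1-w}2\le\rho^\nu\le1-w+8\delta.$$

*Proof.* Let $\lambda$ maximize $F(\lambda)-\lambda N+2\delta\log\lambda$. Then $N'=N-2\delta/\lambda$ is a supergradient of $F$ at $\lambda$, so $0\le\lambda N'\le1$. By (1),
$$F(\lambda)-\lambda N'\le1-W(N)+2\delta.\tag{S11}$$
Also $\lambda\le\lambda_0$, since otherwise $N'=0$ and $W(N)\le2\delta$.

Put $\lambda_\pm=(1\pm\delta)\lambda$ and $\tau_\pm=\tau(\lambda_\pm)$, so that $\tau_+\le\tau_-$. We work on the event where all epochs are good and the conclusions of Lemmas S4 and S5 hold for these three prices. Every definition of $\nu$ below is capped at $N$.

At $n=\tau_+\wedge N$, the inequality $\Psi_\lambda^n\le\Psi^n_{\lambda_+}$ gives
$$\delta\lambda n\le F(\lambda_+)-F(\lambda)+o(1)\le\delta\lambda N'+o(1).$$
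Hence $\tau_+\le N'+o(1/\lambda)<N$.

If $\tau_-\le N$, then at that epoch $\Psi_\lambda\le\rho\le(1+3\beta)\Psi_{\lambda_-}$. This gives
$$\delta\lambda\tau_-\ge F(\lambda)-F(\lambda_-)-o(1)\ge\delta\lambda N'-o(1).$$
In every case, therefore, $\tau_-\ge N'-o(1/\lambda)$.

*Regime (A).* Take $\nu=\tau_+$ and write $t_j=t_j(\lambda)$. Every light alternative has $q_j^\nu\le(1+2\delta)t_j$, and those with $\pi_j<t_j$ have not been sampled. Since $N'=F'(\lambda)=\sum_jd_j^{-1}\log_+(\pi_j/t_j)$,
$$\rho^\nu\le(1+2\delta)\sum_j\min\{\pi_j,t_j\}=(1+2\delta)(F(\lambda)-\lambda N').$$
The index bound follows from the definition of $\tau_+$.

*Regimes (B) and (C).* The threshold $t=t_j(\lambda)\asymp\lambda$ is now common to all $j$. Let $\nu$ be the earlier of $\tau_-$ and the first screening epoch for $\lambda_-$ at or after $\max\{\tau_+,N'\}$. Lemma S5 gives $\nu=N'+o(1/\lambda)$. By Lemma S2(a), at $\nu$ all light alternatives have $q_j\le2Kt$, and $\max_jg_j^\nu\le2Ke^\ell\gamma(\lambda_-)$.

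We claim that few light alternatives have $q_j^\nu>(1+3\delta)t$. At $\tau_+$ they all have $q_j\le(1+2\delta)t$. The range $[(1+2\delta)t,(1+3\delta)t]$ contains $m\asymp\delta/\beta$ disjoint intervals of the form $(b,(1+\beta)b]$. Choose one in which at most $N/m$ of the updated values $q_j$ land.

Consider the last epoch in $[\tau_+,\nu)$ at which IG samples a light alternative with $q_j\le b$. If there is none, no light alternative exceeds $b$ at $\nu$. Otherwise, Lemma S2(a) shows that at that epoch every light alternative above $b$ lies in the chosen interval. Only the alternative sampled at that epoch can join them afterwards.

Thus at most $1+N/m$ light alternatives exceed $b$ at $\nu$. Their total mass is at most $2Kt(1+N/m)=o(1)$. Every other light alternative satisfies $q_j\le(1+5\delta)\psi_j(q_j;\lambda_-)$. By Lemma S5 and the supergradient inequality,
$$\rho^\nu\le(1+5\delta)(F(\lambda_-)-\lambda_-N')+o(1)\le(1+5\delta)(F(\lambda)-\lambda N')+o(1).$$

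In all regimes, (S11) now gives the upper bound on $\rho^\nu$, and (S8) gives the lower bound. ∎

### S.7. Proof of Theorem 3.2

First let $0<w<1$. Take $\nu$ from Lemma S6, and take $L$ and $S$ at that epoch. Let $\mathcal E\in\mathcal F^\nu$ be the event that its conclusions hold and all epochs up to $\nu$ are good. By (S2) and (S3),
$$\mathbb P(Y_S\le y,\ \mathcal E)\le\exp\{-(w-9\delta)e^{-y}\},\qquad|y|\le\ell.\tag{S12}$$
In particular, $-\log\ell\le Y_S\le\ell$ w.o.p.

*Step 1: the best member of $S$ is measured accurately.* Let $U$ be the set of eligible $j\in S$ with $n_j<k_j$. For $j\in U$, we have $v_j^\nu\ge e^{-41\ell}$. Such a $j$ was sampled before $\tau(\lambda_-)$, so on $\mathcal E$ it has $t_j(\lambda_-)\le\pi_j$ and hence $(1+\sigma_j^2)g_j^\nu\le e^{3\ell}\pi_j$.

Let $A_j$ be the posterior distribution function of $M_{-j}$. The ratio $A_j'/A_j$ is a sum of normal reversed hazard rates, each nonincreasing. Keeping only the light alternatives gives, on $\mathcal E$ and for $x\le x_\ell$,
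$$A_j'(x)/A_j(x)\ge(1-o(1))z\rho^\nu e^{-\ell}\ge e^{-\ell}.$$
Put $\tilde p_j=\mathbb P^\nu(J^*=j,\ \theta_j\le x_\ell)$. Gaussian integration by parts yields
$$\mathrm{Cov}^\nu(\theta_j,B_j)=v_j^\nu\,\mathbb E^\nu A_j'(\theta_j)\ge e^{-42\ell}\tilde p_j.$$
The first inequality of (S5) then gives
$$\tilde p_j\le e^{44\ell}\sqrt{\pi_jp_j^\nu}\le e^{44\ell}\sqrt{\pi_j}\Big(\sqrt{G_j^\nu(x_{-\ell})}+J^{-5}\Big).$$

The process $\sqrt{G_j^n(x_{-\ell})}$ is a supermartingale, and $j$ leaves $L$ at its $k$th sample, where $k=\lfloor\ell^2/d_j\rfloor+1$. Use optional stopping and Lemma S1, with Cauchy–Schwarz on the exceptional event of that lemma:
$$\mathbb E\Big[\sqrt{G_j^\nu(x_{-\ell})};\,j\in U\Big]\le\mathbb E\sqrt{G_j^{(k)}(x_{-\ell})}\le2\sqrt{e_{jk}G_j^0(x_{-\ell})}\le3e^{\ell/2-\ell^2/100}\sqrt{\pi_j}.$$
Therefore $\mathbb E[\sum_{j\in U}\tilde p_j;\,\mathcal E]\le e^{45\ell-\ell^2/100}+J^{-3}$.

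On $\mathcal E$, (S3) gives $\mathbb P^\nu(Y_L\le-\log\ell)\ge e^{-2\ell}$. By conditional independence,
$$\mathbb P^\nu(M_S\text{ is attained in }U,\ -\log\ell\le Y_S\le\ell)\le e^{2\ell}\sum_{j\in U}\tilde p_j.$$
So w.o.p. the best member of $S$ is eligible and has received at least $k_j$ samples by epoch $\nu$.

The Gaussian maximal inequality shows that, w.o.p., $|\mu_j^{(k)}-\theta_j|\le e^{-19\ell}$ for all eligible $j$ and all $k\ge k_j$. Hence
$$\hat Y:=z\big(\max_j\mu_j^N-u\big)\ge Y_S-o(1)\quad\text{w.o.p.}\tag{S13}$$

*Step 2: EOC.* Selection by posterior mean gives $z\,\mathrm{EOC}=\mathbb EY-\mathbb E\hat Y$. Both $Y$ and $\hat Y$ have $L^2$ norm $O(z^2)$, since $\mu_1^N\le\max_j\mu_j^N\le\mathbb E^NM$. The complement of an overwhelming event therefore contributes $o(1)$ to either mean.

Let $\kappa$ be the mean of the law with distribution function $e^{-e^{-y}}$. Integrating the tails in (S2) gives $\limsup\mathbb EY\le\kappa$. Integrating (S12) and using (S13) gives $\liminf\mathbb E\hat Y\ge\kappa+\log(w-9\delta)$. Letting $\delta\downarrow0$, we conclude that
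$$\limsup z\,\mathrm{EOC}\le\log(1/w).\tag{S14}$$

This extends to $w=1$. IG does not depend on the budget, and $\max_j\mu_j^n$ is a submartingale, so its EOC is nonincreasing in $N$. The increments of $W$ vanish, so for each $w'<1$ there are smaller budgets with $W\to w'$. Apply (S14) to these budgets and let $w'\uparrow1$.

*Step 3: PCS and entropy.* Let $w>0$, $f_J(r)=\mathbb P(z\,\mathrm{OC}>r)$ and $f(r)=(1-w)/(1-w+we^r)$. Theorem 3.1 gives $\liminf f_J\ge f$. Equations (S10) and (S14) give $\limsup\int f_J\le\int f$. Hence $\int|f_J-f|\to0$, and monotonicity gives $f_J(r)\to f(r)$ for each $r>0$.

An incorrect selection requires either $z\,\mathrm{OC}>r$ or a gap of at most $r/z$ between the two largest means. Thus $\limsup f_J(0)\le f(r)+1-e^{-r}$. Letting $r\downarrow0$ proves $\mathrm{PCS}\to w$. For $w=0$, the limits for OC follow directly from Theorem 3.1.

Finally, for every $w$, Fano's inequality gives $\mathbb EH^N\le\log2+(1-\mathrm{PCS})\log J$. This matches the lower bound of Theorem 3.1. ∎

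### S.8. Remaining Proofs

*Corollary 3.3.* Suppose that a claim fails along some sequence of problems and budgets. Pass to a subsequence on which one regime holds and $W(N)$ converges. Apply Theorem 3.1 to policies arbitrarily close to optimal, and Theorem 3.2 to IG. The limits agree, which is a contradiction. ∎

*Corollary 3.4.* Here $\pi_j=1/J$. Formula (1) gives $W=1-e^{-Nd_1/J}$ in (A), where $d_1\sim(\log J)/\sigma^2$, and $W=\min\{1,N/J\}$ in (C). The same subsequence argument gives uniformity in $N$. ∎

*Proposition 4.1.* Choose $\eta\to0$ so slowly that $N=o(\eta J\sigma^2z^2)$. The alternatives with more than $\eta\sigma^2z^2$ samples form a set of size $o(J)$ that is independent of $\theta$. It contains $J^*$ with probability $o(1)$.

Give the DM extra Gaussian observations so that every other alternative has posterior variance $v=1/(1+\eta z^2)$. Their posterior means are independent $\mathcal N(0,1-v)$, with maximum at most $\sqrt{1-v}\,(u+O_{\mathbb P}(1/z))$. If $\hat J$ is one of them, then
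$$z(\theta_{\hat J}-u)\le-(1/2-o(1))vz^2+O_{\mathbb P}(1+z\sqrt v).$$
The right side tends to $-\infty$ in probability, because $vz^2\to\infty$. Since $Y$ is tight, $\mathrm{PCS}\to0$. ∎

*Proposition 4.2.* By (S1), the values of $\pi_j$ in the two halves are asymptotically in the ratio $2:1$. By the Poisson limit, the first half contains $J^*$ with probability tending to $2/3$.

By Lemma S2(a), the indices of unsampled alternatives in the two halves are asymptotically in the ratio $(2/10):(1/2)$. At every epoch $n<J/2$, the second half still contains an unsampled alternative. So w.o.p. IG never samples the first half. An unsampled alternative has posterior probability $o(1)$ of being best, and therefore $\mathrm{PCS}^{IG}\le1/3+o(1)$.

By Corollary 3.4, running IG on the first half alone identifies the best member of that half with probability tending to one. This policy has PCS tending to $2/3$. ∎
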